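\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\xc}{xc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lf}{\mathsf{f}}
\newcommand{\lz}{\mathsf{z}}

\title{Multilinear Polynomials with Two Vertex Orbits\\ Whose Envelopes Need Exponential-Size Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilinear polynomial that is invariant under all permutations of its variables has a compact extended formulation for its convex hull over a cube. We show that this fails as badly as possible for symmetries that combine permutations with sign changes. To each graph $H$ we attach a multilinear polynomial on $[-1,1]^n$, with $n=2|V(H)|$, whose symmetry group has only two orbits on the vertices of the box. We give an explicit inequality description of its convex hull and a linear-time optimization algorithm. Nevertheless, if $H$ has bounded degree, the logarithm of the extension complexity of the hull is $\Theta(\tw(H)+\log n)$, where $\tw$ denotes treewidth. For cubic expanders, every linear relaxation of size $2^{o(n)}$ underestimates the convex envelope by at least $2-o(1)$ somewhere, while the trivial bound $y\ge-1$ has error $2$. The same holds if $o(n)$ binary variables are allowed. The proof also shows that the convex hull of the solutions of a single quadratic equation modulo $2$ can have extension complexity $2^{\Omega(n)}$. For a second family with two vertex orbits, linear optimization over the hull is NP-hard.

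\medskip\noindent\textbf{Keywords.} Convex Envelope, Signed Permutations, Extension Complexity, Treewidth, Parity Polytope

\noindent\textbf{MSC.} 90C23, 90C57, 52B15, 68Q17
\end{abstract}

\section{Introduction}

Let $m$ be a multilinear polynomial on the box $X=[-1,1]^n$, and let
\[
G=\{(x,y)\in X\times\R : y=m(x)\}.
\]
The set $\conv G$ is a polytope with one vertex above each vertex of $X$ \cite{Rikun}. Its lower boundary is the convex envelope $\vex m$. The symmetries of $X$ are the signed permutations of the coordinates. Those that preserve $m$ form a group, whose orbits on $\{-1,1\}^n$ we call the \emph{vertex orbits} of $m$. Their number is the dimension of the space of multilinear polynomials invariant under this group. A nonconstant polynomial has at least two.

Xu, Adams and Gupte \cite{XAG} began a systematic use of symmetry in the convexification of multilinear polynomials. For polynomials invariant under all permutations, which have at most $n+1$ vertex orbits, they convexify one orbit at a time. This gives an extended formulation of size $O(n^2)$ and a fast optimization algorithm. They also describe the hull of the monomial $x_1\cdots x_n$, which has reflection symmetry and two vertex orbits. General multilinear polynomials allow nothing of this kind. So it is natural to ask whether symmetry itself is responsible: must a polynomial with few vertex orbits have a small formulation, or at least a small relaxation of good quality?

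We show that the answer is no, even for two orbits. Let $H=(V,E)$ be a simple graph with at least two nodes. Take two variables $x_v,x'_v$ for each node $v$, so that $n=2|V|$, and put
\begin{equation}\label{eq:m}
m_H=\sum_{S\subseteq V}(-1)^{|E(S)|}\prod_{v\in S}\frac{x_v-x'_v}{2}\prod_{v\notin S}\frac{x_v+x'_v}{2},
\end{equation}
where $E(S)$ is the set of edges inside $S$. If $H$ has no edges, this is the monomial $\prod_v x_v$. A single edge gives $\frac12(x_1x_2+x_1x'_2+x'_1x_2-x'_1x'_2)$. In general $m_H$ can have exponentially many monomials, but its value at a vertex of $X$ is computable in linear time.

A \emph{relaxation of size $s$ with $k$ binary variables} is a set $Q$ with $G\subseteq Q\subseteq X\times\R$ that is the projection of a system of $s$ linear inequalities and any number of linear equations, in $k$ binary variables and any number of continuous ones. Its \emph{error} is
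\[
\sup\{\vex m(x)-y : (x,y)\in Q\}.
\]
The system may have arbitrary real coefficients and need not be symmetric. For $m_H$, the trivial relaxation $X\times[-1,1]$ has error $2$. The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of inequalities in a linear system that projects onto $P$.

\subsection{Our Contributions}

For every $H$, the polynomial $m_H$ has two vertex orbits. The hull $\conv G$ is described by the variable bounds and the symmetric copies of one core facet for each extreme fractional vertex cover of $H$. A linear function can be optimized over it in $O(|V|+|E|)$ arithmetic operations.

Our main result is Theorem~\ref{thm:main}. If $H$ has maximum degree at most $\Delta$ and $0<\delta\le1$, then every relaxation with error at most $2(1-\delta)$ satisfies
\[
k+\log_2(s+1)\ \ge\ c_\Delta\,\delta^3\,\tw(H),
\]
where $c_\Delta>0$ depends only on $\Delta$. An exact formulation of size $O(4^{\tw(H)}n)$ exists. So, for bounded degree, the extension complexity is determined up to a polynomial for every individual graph. For cubic expanders and fixed $\delta$, linear relaxations need size $2^{\Omega(n)}$. Every multilinear polynomial has an exact formulation of size $2^n$, so here symmetry saves at most a constant factor in the exponent.

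Two vertex orbits do not guarantee efficient optimization either. Theorem~\ref{thm:np} gives a second family for which linear optimization over $\conv G$ is NP-hard.

\subsubsection{Related Results in Literature}

The hull of the monomial over $X$ is a parity polytope, whose facets go back to Jeroslow \cite{Jeroslow}. Kaibel and Pashkovich \cite{KP} and Kim, Tawarmalani and Richard \cite{KTR} construct formulations from invariance under groups generated by reflections. In the symmetries of $m_H$, a sign change is tied to several transpositions, so those constructions do not apply directly. Krotov and Potapov \cite{KrP} used symmetries of this type to build transitive perfect codes from quadratic functions. The polynomials \eqref{eq:m} also occur among the Bell polynomials of Werner and Wolf \cite{WW}.

Lower bounds on formulations rest on the factorization theorem of Yannakakis \cite{Yannakakis}. The results closest to ours are Rothvoss's bound for the matching polytope \cite{Rothvoss}, its approximate version by Braun and Pokutta \cite{BP}, and the bound of G\"o\"os, Jain and Watson \cite{GJW} for stable set polytopes. In dimension $n$, the first is $2^{\Omega(\sqrt n)}$ and the last is $2^{\Omega(n/\log n)}$. The recent preprint \cite{recent} gives exponential bounds for linear and semidefinite formulations of combinatorial problems, and we claim no priority for the growth rate $2^{\Omega(n)}$ by itself. Aboulker et al.\ \cite{AFHMS} show that treewidth determines the extension complexity of correlation polytopes in proper minor-closed classes.

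From \cite{Rothvoss,GJW} we take the idea of comparing entries of a slack matrix that have one, three and more violations. Revealing one of two inputs at each coordinate is a device of \cite{Raz,BJKS}, and entropy was applied to nonnegative factorizations in \cite{BM}. The argument in \cite{GJW} uses disjoint paths, which cost a logarithmic factor. We use a decomposition into cuts instead, and this gives an exponent linear in the treewidth.

\subsection{Organisation of the Paper}

Section~\ref{sec:prelim} gives the symmetries, the facets and the algorithms. Section~\ref{sec:flat} studies the faces of the box on which $m_H$ is constant. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:np} constructs the NP-hard family. Section~\ref{sec:summary} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Until Section~\ref{sec:np}, $G$ refers to $m_H$. We use the coordinates
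\[
a_v=\frac{1-x_v}2,\qquad b_v=\frac{1-x'_v}2,\qquad t=\frac{1-y}2,
\]
and write $z=(a,b)$ and $z_v=(a_v,b_v)$. At a vertex of the box, only the term $S=\{v:a_v\ne b_v\}$ of \eqref{eq:m} is nonzero. Hence $m_H=(-1)^{q(z)}$ there, where
\begin{equation}\label{eq:q}
q(z)=\sum_{v\in V}a_v+\sum_{uv\in E}(a_u+b_u)(a_v+b_v)\pmod 2 .
\end{equation}
In these coordinates $\conv G$ is the polytope $P=\conv\{(z,q(z)):z\in\{0,1\}^n\}$.

\subsection{Symmetries of the Polynomial}

Let $\tau_v$ flip both $a_v$ and $b_v$, and put $\tau_S=\prod_{v\in S}\tau_v$ for $S\subseteq V$. Let $\rho_v$ flip $b_v$ and exchange $a_u$ with $b_u$ at every neighbor $u$ of $v$. These are symmetries of the box.

\begin{proposition}\label{prop:orbits}
We have $q\circ\tau_v=q+1$ and $q\circ\rho_v=q$. The maps $\tau_v,\rho_v$ generate a group that is transitive on $\{0,1\}^n$. Consequently $m_H$ has exactly two vertex orbits.
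\end{proposition}
\begin{proof}
The first identity is clear. Flipping $b_v$ changes the second sum in \eqref{eq:q} by $\sum_{u:uv\in E}(a_u+b_u)$. The exchanges change the first sum by the same amount, which proves the second identity.

The map $\rho_v$ changes the parity $a_v+b_v$ and no other such parity. So the $\rho_v$ take any vertex to one with $a=b$, and the $\tau_v$ take that vertex to $0$. Each group element adds a constant to $q$. If it maps a vertex to one with the same value of $q$, this constant is zero.
\end{proof}

Extend $\tau_v$ by $t\mapsto1-t$ and $\rho_v$ by $t\mapsto t$. The resulting group $\Gamma$ preserves $P$. It has two orbits on $\{0,1\}^{n+1}$, namely the vertices of $P$ and the remaining points.

\subsection{An Implicit Description of the Convex Hull}

\begin{proposition}\label{prop:upper}
$\xc(P)=O(4^{\tw(H)}n)$.
\end{proposition}
\begin{proof}
We use the following result \cite{BiM,KK}. Suppose that $N$ binary variables have a tree decomposition with bags of size at most $r$, and that each constraint involves only variables of one bag. Then the convex hull of the feasible points has extension complexity $O(2^rN)$.

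Take an optimal rooted tree decomposition of $H$ with $O(n)$ bags, each having at most two children. Assign each term of \eqref{eq:q} to a bag that contains its nodes. Give each bag a new bit, constrained to be the sum modulo $2$ of its terms and of the bits of its children. The bit at the root is $q(z)$. This system has a tree decomposition with bags of size at most $2\tw(H)+5$.
\end{proof}

\subsection{Core Inequalities}

Let $C(H)=\{\lambda\in\R^V_+:\lambda_u+\lambda_v\ge1\text{ for }uv\in E\}$. Adapting the terminology of \cite{XAG}, we call
\begin{equation}\label{eq:core}
t\ \le\ \sum_{v}a_v+\sum_v\lambda_vb_v
\end{equation}
a \emph{core inequality} if $\lambda$ is an extreme point of $C(H)$. We need the following vertices of $P$, written with unit vectors $e(\cdot)$:
\begin{equation}\label{eq:near}
(0,0),\qquad (e(a_v),1)\ \ (v\in V),\qquad (e(b_u)+e(b_v),1)\ \ (uv\in E).
\end{equation}
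If $q(z)=1$, then $a_v=1$ for some node or $b_u=b_v=1$ for some edge. So in the coordinates $(a,b,1-t)$, every vertex of $P$ is entrywise at least one of the points \eqref{eq:near}.

\begin{proposition}\label{prop:facets}
Every core inequality defines a facet of $P$. The images of the core inequalities under $\Gamma$, together with $(z,t)\in[0,1]^{n+1}$, describe $P$.
\end{proposition}
\begin{proof}
Validity follows from the preceding observation. Equality holds at $(0,0)$, at each $(e(a_v),1)$, at $(e(b_u)+e(b_v),1)$ for edges with $\lambda_u+\lambda_v=1$, and at $(e(b_v),0)$ when $\lambda_v=0$. Since $\lambda$ is extreme, these points span a space of dimension $n$. The inequality is strict at $(\tau_u\tau_v0,0)$ for $u\ne v$, so it defines a facet.

Now take an inequality that is valid for $P$ but not for the cube. After applying an element of $\Gamma$, we may assume that $(0,1)$ is a point of the cube that violates it most. It can then be written as
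\[
\nu(1-t)+\sum_v\mu_va_v+\sum_v\lambda_vb_v\ge1
\]
with nonnegative coefficients. The points \eqref{eq:near} give $\nu\ge1$, $\mu_v\ge1$ and $\lambda\in C(H)$. Hence the inequality follows from the core inequalities and the bounds.
\end{proof}

\subsection{Optimization and Separation}

\begin{proposition}\label{prop:opt}
A linear function can be minimized over $P$ in $O(|V|+|E|)$ arithmetic operations, and a rational point can be separated from $P$ in polynomial time.
\end{proposition}
\begin{proof}
Find a minimizer over $\{0,1\}^{n+1}$. If it is not in $P$, move it to $(0,1)$ as in the proof of Proposition~\ref{prop:orbits}, using each $\rho_v$ and $\tau_v$ at most once. The objective now has nonnegative coefficients in $(a,b,1-t)$, so one of the points \eqref{eq:near} is optimal. The second claim follows from the equivalence of optimization and separation \cite{GLS}.
\end{proof}

\section{Flat Faces of the Box}\label{sec:flat}

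We write a face of $[0,1]^n$ as a word $F\in\{0,1,*\}^n$, with stars in the free positions. Its two letters at node $v$ form $F_v$. Call $F$ \emph{flat} if $q$ has a single value $q(F)$ on its vertices. Faces of flat faces are flat, and each $\tau_S$ permutes the flat faces. Let
\[
d(F,z)=\sum_{j:F_j=0}z_j+\sum_{j:F_j=1}(1-z_j).
\]
At a vertex $z$, this is the Hamming distance from $z$ to $F$.

For $0<\delta\le1$, a \emph{$\delta$-factorization with $R$ terms} consists of nonnegative functions $\phi_i$ on the flat faces and $\psi_i$ on $\{0,1\}^n$ such that
\begin{equation}\label{eq:fact}
\sum_{i=1}^R\phi_i(F)\psi_i(z)=d(F,z)-\delta\qquad\text{whenever }q(F)\ne q(z).
\end{equation}
The next lemma is the argument of \cite{Yannakakis} in our setting.

\begin{lemma}\label{lem:fact}
A relaxation of size $s$ with $k$ binary variables and error at most $2(1-\delta)$ yields a $\delta$-factorization with $2^{k+1}(s+1)$ terms.
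\end{lemma}
\begin{proof}
If $q(F)=0$, then $t\le d(F,z)$ is valid for $P$. By the error bound, the affine function $d(F,z)+1-\delta-t$ is nonnegative on the relaxation. Fixing the binary variables splits the lifted feasible set into at most $2^k$ nonempty polyhedra. By Farkas' lemma, on each of them this function is a nonnegative combination of the constant $1$ and the slacks of the $s$ inequalities.

For each vertex $z$ with $q(z)=1$, fix a lift of $(z,1)$. Evaluating at these lifts gives \eqref{eq:fact} for $q(F)=0$ and $q(z)=1$, with $2^k(s+1)$ terms. Here the functions $\psi_i$ of a polyhedron vanish at those $z$ whose lift lies in another one. Extend all the functions by zero. For one fixed node $v$, add the terms $(\phi_i\circ\tau_v)(\psi_i\circ\tau_v)$. These cover the case $q(F)=1$, $q(z)=0$.
\end{proof}

Flipping $b_v$ changes $q$ by $\sum_{u:uv\in E}(a_u+b_u)$, and flipping $a_v$ changes it by this sum plus one. So exactly one bit at $v$ can be flipped without changing $q(z)$. We call it the \emph{idle bit}. Three facts follow.
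\begin{itemize}
\item[(F1)] A flat face has at most one star at each node.
\item[(F2)] Flipping a bit at a neighbor of $v$ changes which bit at $v$ is idle. No other flip does.
\item[(F3)] Suppose a flat face has no star at $v$ or at a neighbor of $v$. Then replacing the idle bit at $v$ by a star gives a flat face.
\end{itemize}

An \emph{incidence} is a pair $(F,z)$ consisting of a flat face and one of its vertices. For each node there are at most $16$ possible values of $(F_v,z_v)$. A \emph{move at $w$} takes one incidence to another by changing only $F_w$ or only $z_w$. For an edge $uv$, let $W_{uv}$ be the set of neighbors of $u$ or $v$. It contains $u$ and $v$.

\begin{lemma}\label{lem:moves}
For every edge $uv$, each incidence $(F,z)$ can be transformed into $(\tau_u\tau_vF,\tau_u\tau_vz)$ by moves at nodes of $W_{uv}$.
\end{lemma}
\begin{proof}
First replace the stars at nodes of $W_{uv}$, one at a time, by the corresponding bits of $z$. By (F3), the idle bit at $u$ or at $v$ can now be flipped in three moves: put a star there, flip the bit of $z$, and replace the star by the new bit. Do this at $u,v,u,v$, in this order. By (F2), each of the four bits at $u$ and $v$ is flipped exactly once. Finally restore the stars, passing through faces of $\tau_u\tau_vF$.
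\end{proof}

\section{Lower Bounds for Relaxations}\label{sec:lower}

\begin{theorem}\label{thm:main}
For every $\Delta\ge1$ there is a constant $c_\Delta>0$ with the following property. Let $H$ have maximum degree at most $\Delta$, and let $0<\delta\le1$. If a relaxation for $m_H$ has size $s$, $k$ binary variables and error at most $2(1-\delta)$, then
\[
k+\log_2(s+1)\ \ge\ c_\Delta\,\delta^3\,\tw(H).
\]
\end{theorem}

We state two consequences before giving the proof.

\begin{corollary}\label{cor:tw}
For graphs $H$ of bounded degree, $\log\xc(\conv G)=\Theta(\tw(H)+\log n)$.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:upper}, the case $k=0$, $\delta=1$ of Theorem~\ref{thm:main}, and $\xc(P)\ge\dim P$.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $H$ range over a family of cubic expanders.
\begin{enumerate}
\item Every relaxation for $m_H$ of size $2^{o(n)}$ with $o(n)$ binary variables has error at least $2-o(1)$.
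\item The polytope $\conv\{z\in\{0,1\}^n:q(z)=0\}$ has extension complexity $2^{\Omega(n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
These graphs have treewidth $\Omega(n)$ \cite{GM}, which gives the first claim. The polytope $P$ is the convex hull of two congruent copies of the polytope in the second claim. By disjunctive programming \cite{Balas}, $\xc(P)$ is at most a constant times the extension complexity of that polytope.
\end{proof}

\subsection{Main Ideas}

Fix a $\delta$-factorization with $R$ terms. For each set $J$ of three nodes we will define a quantity $D_J(u,v)$ that measures how strongly the terms react to $\tau_u\tau_v$. An entropy argument bounds the total reaction over the edges of $H$ by $O(\log R)$. The function $D_J$ is a nonnegative combination of cuts, so large treewidth makes it small on most pairs from a suitable set of nodes. However, the term $-\delta$ in \eqref{eq:fact} forces a reaction among any five pairwise nonadjacent nodes.

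Choose an incidence $(F,z)$ uniformly at random. Independently, choose $p$ uniformly from $[0,1]$. Given $p$, assign independent labels $\sigma_v\in\{\lb,\lf,\lz\}$ to the nodes, with probabilities $p$, $(1-p)/2$ and $(1-p)/2$ respectively. Put $\omega=(\sigma,F,z)$. The \emph{view} of $\omega$ consists of $\sigma$ and, at each node $v$, of
\[
F_v\ \text{ if }\sigma_v=\lf,\qquad z_v\ \text{ if }\sigma_v=\lz,\qquad\text{both if }\sigma_v=\lb .
\]

Once the view is fixed, each condition $z_v\in F_v$ restricts at most one of $F$ and $z$. Flatness restricts only $F$. So the incidences compatible with a view form a Cartesian product, and $F$ and $z$ are conditionally independent given the view. Define
\[
\alpha_i(\omega)=\Ex[\phi_i(F)\mid\text{view}],\qquad \beta_i(\omega)=\Ex[\psi_i(z)\mid\text{view}].
\]
Changing a label from $\lf$ to $\lb$ preserves the set of compatible faces, and hence every $\alpha_i$. Likewise, changing a label from $\lz$ to $\lb$ preserves every $\beta_i$.

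The maps $\tau_S\omega=(\sigma,\tau_SF,\tau_Sz)$ preserve probabilities and permute the views. For $|S\sd S'|$ odd we have $q(\tau_SF)\ne q(\tau_{S'}z)$. Conditional independence and \eqref{eq:fact} then give
\begin{equation}\label{eq:mass}
\sum_i\alpha_i(\tau_S\omega)\,\beta_i(\tau_{S'}\omega)
=\Ex\Big[\sum_{v\in S\sd S'}\operatorname{fix}_v(F)\ \Big|\ \text{view}\Big]-\delta .
\end{equation}
Here $\operatorname{fix}_v(F)$ is the number of letters of $F_v$ that are not stars. It is $1$ or $2$ by (F1).

For $A>0$, let $h(A)\in L^2(0,\infty)$ be the function $\xi\mapsto\sqrt2\,e^{-\xi/A}$, and let $h(0)=0$. With the convention $0/0=0$, integration gives
\begin{equation}\label{eq:h}
\langle h(A),h(B)\rangle=\frac{2AB}{A+B},\qquad \|h(A)\|^2=A,\qquad \|h(A)-h(B)\|^2=\frac{(A-B)^2}{A+B}.
\end{equation}
For each set $J$ of three nodes, define
\[
g_J(\omega)=\bigoplus_{i=1}^R h\big(\alpha_i(\tau_J\omega)\big)\otimes h\big(\beta_i(\omega)\big),
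\qquad
D_J(u,v)=\Ex\,\|g_J(\omega)-g_J(\tau_u\tau_v\omega)\|^2 .
\]
The vector $g_J(\omega)$ depends only on the view of $\omega$.

\subsection{Proof of the Lower Bound}

We need four lemmas. In the first three, $J$ is fixed and $g=g_J$. Write $\omega^{w,c}$ and $\sigma^{w,c}$ for the result of setting the label of $w$ to $c$, and put
\[
\ell_w(\omega)=\sum_{c\in\{\lf,\lz\}}\|g(\omega^{w,\lb})-g(\omega^{w,c})\| .
\]

\begin{lemma}\label{lem:entropy}
$\sum_{w\in V}\Ex\,\ell_w^2\le48\ln(6R)$.
\end{lemma}
\begin{proof}
Let
\[
\Phi_i(\omega)=\alpha_i(\tau_J\omega)\beta_i(\omega)=\Ex[\phi_i(\tau_JF)\psi_i(z)\mid\text{view}],
\qquad
\Lambda(\sigma)=\Ex\Big[\sum_i\Phi_i\ln\Phi_i\ \Big|\ \sigma\Big].
\]
By \eqref{eq:mass}, the sum $M=\sum_i\Phi_i$ lies in $[2,6]$. Since $M\ln(M/R)\le\sum_i\Phi_i\ln\Phi_i\le M\ln M$, all values of $\Lambda$ lie in $[-6\ln R,\,6\ln6]$.

Fix $\sigma$, $w$ and $c\in\{\lf,\lz\}$. Put $A_i=\Phi_i(\omega^{w,\lb})$ and $B_i=\Phi_i(\omega^{w,c})$. The view of $\omega^{w,\lb}$ refines that of $\omega^{w,c}$, so $B_i$ is a conditional expectation of $A_i$. In particular, $B_i=0$ implies $A_i=0$. Only one of the two tensor factors in $g$ changes between these views. Hence \eqref{eq:h} gives
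\[
\|g(\omega^{w,\lb})-g(\omega^{w,c})\|^2=\sum_i\frac{(A_i-B_i)^2}{A_i+B_i}
\le2\sum_i\big(\sqrt{A_i}-\sqrt{B_i}\big)^2
\le2\sum_i\Big(A_i\ln\frac{A_i}{B_i}-A_i+B_i\Big).
\]
The last step uses $\ln\xi\le\xi-1$ at $\xi=\sqrt{B_i/A_i}$ and is trivial when $A_i=0$. The expectation of the right side over $(F,z)$ is $2(\Lambda(\sigma^{w,\lb})-\Lambda(\sigma^{w,c}))$. Therefore
\[
\Ex[\ell_w^2\mid\sigma]\le8\Big(\Lambda(\sigma^{w,\lb})-\tfrac12\Lambda(\sigma^{w,\lf})-\tfrac12\Lambda(\sigma^{w,\lz})\Big).
\]
Given $p$, the labels are independent, and their probabilities have derivatives $1,-\frac12,-\frac12$ in $p$. By the product rule,
\[
\sum_w\Ex[\ell_w^2\mid p]\le8\,\frac{d}{dp}\,\Ex[\Lambda(\sigma)\mid p].
\]
Integrating over $[0,1]$ gives at most $8(6\ln6+6\ln R)$.
\end{proof}

\begin{lemma}\label{lem:edges}
$\sum_{uv\in E}D_J(u,v)\le C_\Delta\ln(6R)$, where $C_\Delta$ depends only on $\Delta$.
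\end{lemma}
\begin{proof}
Suppose that $\omega$ and $\omega'$ have the same labels and differ by a move at $w$. One of the labels $c\in\{\lf,\lz\}$ hides this move, so $g(\omega^{w,c})=g((\omega')^{w,c})$. Any change of the label of $w$ moves $g(\omega)$ by at most $\ell_w(\omega)$. Thus
\[
\|g(\omega)-g(\omega')\|\le\ell_w(\omega)+\ell_w(\omega').
\]

Fix an edge $uv$ and let $W=W_{uv}$, so that $|W|\le2\Delta$. Let $[\omega]$ be the class of outcomes that have the same labels as $\omega$ and agree with it outside $W$. Each class has at most $N=16^{2\Delta}$ members, all equally likely. Take a shortest sequence of moves as in Lemma~\ref{lem:moves}. It stays in $[\omega]$ and visits no member twice, so
\[
\|g(\omega)-g(\tau_u\tau_v\omega)\|\le2\sum_{\omega'\in[\omega]}\sum_{w\in W}\ell_w(\omega').
\]
Square this, apply the Cauchy--Schwarz inequality and take expectations. We get
\[
D_J(u,v)\le8\Delta N^2\sum_{w\in W}\Ex\,\ell_w^2 .
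\]
Each node belongs to $W_{uv}$ for at most $\Delta^2$ edges. Now sum over the edges and use Lemma~\ref{lem:entropy}.
\end{proof}

A set $K\subseteq V$ is \emph{well-linked} if any two subsets of $K$ of equal size $j$ are joined by $j$ node-disjoint paths. Subsets of well-linked sets are well-linked.

\begin{lemma}\label{lem:cuts}
If $K$ is well-linked, then $\sum_{\{u,v\}\subseteq K}D_J(u,v)\le|K|\sum_{uv\in E}D_J(u,v)$.
\end{lemma}
\begin{proof}
The $\tau_v$ are commuting involutions that preserve probabilities. So $g$ is the sum of the functions
\[
g^S=2^{-|V|}\sum_{T\subseteq V}(-1)^{|S\cap T|}\,g\circ\tau_T\qquad(S\subseteq V),
\]
and these are pairwise orthogonal for the inner product $\Ex\langle\cdot,\cdot\rangle$. Composition with $\tau_v$ negates $g^S$ if $v\in S$ and fixes it otherwise. Hence
\[
D_J(u,v)=4\sum_{S:\,|S\cap\{u,v\}|=1}\Ex\|g^S\|^2 .
\]
It remains to compare coefficients for each $S$. Since $K$ is well-linked, at least $\min\{|K\cap S|,|K\setminus S|\}$ edges leave $S$. The number of pairs in $K$ separated by $S$ is $|K\cap S|\,|K\setminus S|$, which is at most $|K|$ times this minimum.
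\end{proof}

\begin{lemma}\label{lem:five}
There is a constant $c'_\Delta>0$ such that, for every set $U$ of five pairwise nonadjacent nodes,
\[
\sum_{\{u,v\}\subseteq U}D_{U\setminus\{u,v\}}(u,v)\ \ge\ c'_\Delta\,\delta^3 .
\]
\end{lemma}
\begin{proof}
Consider the event that every node of $U$ has label $\lb$ and carries a star. Group the incidences by their restrictions to the nodes that are neither in $U$ nor adjacent to it. Each group has at most $16^{5(\Delta+1)}$ members. At least one member has a star at every node of $U$: remove all stars at $U$ and its neighbors, and then use (F3) five times. The labels are right with probability $\int_0^1p^5\,dp=1/6$. So the event has probability at least $16^{-5(\Delta+1)}/6$.

Fix $\omega$ in this event. Let $I$ range over the ten two-element subsets of $U$. It suffices to prove
\begin{equation}\label{eq:goal}
\sum_I\|g_{U\setminus I}(\omega)-g_{U\setminus I}(\tau_I\omega)\|^2\ \ge\ \delta^3/375^2 .
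\end{equation}
Put
\[
A_i=\alpha_i(\tau_U\omega),\quad B_i=\beta_i(\omega),\quad A_i^I=\alpha_i(\tau_{U\setminus I}\omega),\quad B_i^I=\beta_i(\tau_I\omega).
\]
The view shows that $\operatorname{fix}_v(F)=1$ for $v\in U$. So \eqref{eq:mass} gives, for disjoint $I$ and $I'$,
\begin{equation}\label{eq:135}
\sum_iA_iB_i=5-\delta,\qquad\sum_iA_i^IB_i=3-\delta,\qquad\sum_iA_i^IB_i^{I'}=1-\delta .
\end{equation}

Let $\eta=\delta/125$. If $A_iB_i>0$, let $\mathcal N_i$ consist of those $I$ for which both $A_i^I/A_i$ and $B_i^I/B_i$ lie in $[1-\eta,1+\eta]$. Otherwise let $\mathcal N_i$ be empty. We first show that
\[
\theta:=\sum_i\sum_{I\notin\mathcal N_i}A_i^IB_i\ \ge\ \delta .
\]

Joining the sets $I$ when they are disjoint gives the Petersen graph. It is cubic, has $15$ edges, and has independence number $4$. For a set $\mathcal N$ of its nodes with complement $\overline{\mathcal N}$, let $\varepsilon(\mathcal N)$ be the number of edges inside $\mathcal N$. Counting degrees gives $\varepsilon(\mathcal N)-\varepsilon(\overline{\mathcal N})=3|\mathcal N|-15$. Deleting one end of each edge inside $\overline{\mathcal N}$ leaves an independent set, so $\varepsilon(\overline{\mathcal N})\ge6-|\mathcal N|$. Therefore
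\begin{equation}\label{eq:petersen}
\varepsilon(\mathcal N)\ge2|\mathcal N|-9 .
\end{equation}
Sum the second identity in \eqref{eq:135} over the ten nodes, and the third over the fifteen edges, each with one orientation. This gives
\[
(1+\eta)\sum_iA_iB_i|\mathcal N_i|\ge10(3-\delta)-\theta,
\qquad
(1-\eta)^2\sum_iA_iB_i\,\varepsilon(\mathcal N_i)\le15(1-\delta).
\]
The two sums over $i$ are at most $50$ and $75$ respectively. Together with \eqref{eq:petersen}, we obtain
\[
15(1-\delta)+150\eta\ \ge\ \sum_iA_iB_i\,\varepsilon(\mathcal N_i)\ \ge\ 2\big(10(3-\delta)-\theta-50\eta\big)-9(5-\delta).
\]
Thus $2\theta\ge4\delta-250\eta=2\delta$, as claimed.

The contribution of a pair $(i,I)$ to the left side of \eqref{eq:goal} is
\[
\|h(A_i^I)\otimes h(B_i)-h(A_i)\otimes h(B_i^I)\|^2 .
\]
For $I\notin\mathcal N_i$, we claim that this is at least $(\eta/3)^2A_i^IB_i$. The first tensor has squared norm $A_i^IB_i$, so the claim is clear if either tensor vanishes. Otherwise all four numbers are positive, and one of the two ratios lies outside $[1-\eta,1+\eta]$. By \eqref{eq:h}, the angle between $h(A)$ and $h(B)$ has sine $|A-B|/(A+B)$. So in one tensor factor the sine is at least $\eta/3$. Cosines multiply under tensor products, so the same holds for the angle between the two tensors. This proves the claim.

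The left side of \eqref{eq:goal} is therefore at least $(\eta/3)^2\theta\ge\delta^3/375^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Put $L=k+\log_2(s+1)$. A relaxation is not an affine space, so $L\ge1$. By making $c_\Delta$ small, we may therefore assume that $\tw(H)\ge8(\Delta+1)$. Lemma~\ref{lem:fact} gives a $\delta$-factorization with $R=2^{L+1}$ terms, and $\ln(6R)\le4L$.

Every graph has a well-linked set of at least $\tw(H)$ nodes \cite{Reed}; see also \cite{HW}. Inside such a set, choose an independent set $K$ of size $\kappa\ge\tw(H)/(\Delta+1)\ge8$. Sum Lemma~\ref{lem:five} over the five-element subsets of $K$, and apply Lemmas~\ref{lem:cuts} and~\ref{lem:edges}:
\[
\binom\kappa5c'_\Delta\delta^3\ \le\ \sum_{\substack{J\subseteq K\\|J|=3}}\ \sum_{\{u,v\}\subseteq K}D_J(u,v)\ \le\ \binom\kappa3\,\kappa\,C_\Delta\ln(6R).
\]
Since $\binom\kappa5/\binom\kappa3=(\kappa-3)(\kappa-4)/20\ge\kappa^2/80$, we get $L\ge c'_\Delta\delta^3\kappa/(320\,C_\Delta)$.
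\end{proof}

\section{Polynomials with NP-Hard Convex Hulls}\label{sec:np}

\begin{theorem}\label{thm:np}
There is a family of multilinear polynomials, each with exactly two vertex orbits and with vertex values computable in polynomial time, for which linear optimization over $\conv G$ is NP-hard.
\end{theorem}

Say that a nonconstant function $f:\Ft^n\to\Ft$ has \emph{property $(*)$} if, for all $z$ and $z'$, some symmetry $\gamma$ of the cube maps $z$ to $z'$ and makes $f\circ\gamma+f$ constant. The multilinear polynomial with vertex values $(-1)^f$ then has exactly two vertex orbits. By Proposition~\ref{prop:orbits}, the function $q$ has this property.

Let $\partial$ be the matrix over $\Ft$ with $N$ rows whose columns are all vectors of Hamming weight one, two or three.

\begin{lemma}\label{lem:closure}
Suppose that $f:\Ft^N\to\Ft$ and $f'$ have property $(*)$. Then so do $f\circ\partial$ and the composition $f(f'(z^1),\dots,f'(z^N))$ on disjoint blocks of variables.
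\end{lemma}
\begin{proof}
Both functions are nonconstant. For $f\circ\partial$, let $\gamma w=\pi w+c$ be a symmetry given by $(*)$ that maps $\partial z$ to $\partial z'$. The permutation $\pi$ induces a permutation $\hat\pi$ of the columns with $\partial\hat\pi=\pi\partial$. The symmetry $\hat\gamma\zeta=\hat\pi(\zeta+z)+z'$ maps $z$ to $z'$ and satisfies $\partial\hat\gamma=\gamma\partial$.

For the composition, let $\gamma$ be given by $(*)$ for $f$ and map the vector of $f'$-values of $z$ to that of $z'$. Write $(\gamma w)_j=w_{\pi(j)}+c_j$. Let $\gamma_j$ be given by $(*)$ for $f'$ and map block $\pi(j)$ of $z$ to block $j$ of $z'$. Evaluating at these blocks shows that $f'\circ\gamma_j=f'+c_j$. So the symmetry $\zeta\mapsto(\gamma_j\zeta^{\pi(j)})_j$ maps $z$ to $z'$ and acts as $\gamma$ on the $f'$-values.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:np}}]
Let $q$ be the four-variable function \eqref{eq:q} of a single edge. Let $f_0$ be a single variable, and let $f_{r+1}$ be the composition of $q$ with four copies of $f_r$. Up to cube symmetries, this is the iterated function of Ambainis \cite{Ambainis}. By Lemma~\ref{lem:closure}, $f_r\circ\partial$ has property $(*)$, and it has at most $64^r$ variables. These functions define our family.

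Consider a formula built from negations and binary conjunctions, with at most $r$ conjunctions on any path. We claim that it arises from $f_r$ by substituting constants and literals, using each variable at most as often as the formula does. This follows by induction on $r$. Constants are available because each $f_r$ is nonconstant. Negation is available because some symmetry adds $1$ to $f_r$. Conjunction is available because $q=b_1b_2$ when $a_1=a_2=0$. Shallow formulas can be padded by conjunction with $1$.

Satisfiability is NP-complete for instances with at most three literals per clause and at most three occurrences of each variable \cite{Tovey}. An instance with $M$ clauses is a formula as above with $r=\lceil\log_2M\rceil+2$. So it has the form $f_r(c+\sum_j\xi_j\partial_j)$, where $c$ is a constant vector and the $\partial_j$ are columns of $\partial$ with disjoint supports.

Let $F$ be the face in which the coordinates of these columns are free, those of the other weight-one columns are fixed according to $c$, and all others are zero. The instance is satisfiable exactly when $f_r\circ\partial$ takes the value $1$ at a vertex of $F$. This happens exactly when the minimum of $d(F,z)-t$ over $\conv G$ is $-1$.
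\end{proof}

\section{Summary and Open Questions}\label{sec:summary}

The number of vertex orbits does not control the cost of convexifying a multilinear polynomial. With only two orbits, optimization can be NP-hard. Even when optimization takes linear time and the facets are explicit, improving the worst-case error of the trivial relaxation by a constant can require exponentially many inequalities. The compact formulations of \cite{XAG} therefore depend on the structure of the group, and not only on the number of its orbits.

Theorem~\ref{thm:main} concerns linear and mixed-binary linear relaxations. We do not know whether it extends to semidefinite ones. Its constants are very small, and the factor $\delta^3$ may not be optimal. For graphs of unbounded degree, we do not know which parameter governs the extension complexity. Finally, it remains to characterize the groups of signed permutations all of whose invariant multilinear polynomials have compact formulations.

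\end{document}
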